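# Singular Value Maximizing Data Recording Degenerates Under Fast Sampling of Nonoscillatory Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concurrent learning commonly exchanges a stored sample for the current one whenever this raises the minimum singular value of the history stack. This paper asks what that rule records as the sampling period $h$ tends to zero. The regressor is assumed smooth and nonoscillatory. This holds on short intervals if its Wronskian is nonzero, and on any bounded interval for powers of a positive output with nonzero derivative.

With $m\ge4$ parameters and $m$ slots, $\lfloor m/2\rfloor$ slots stay within $O(h)$ of the initial time, so every limit of the stack is rank deficient. For even $m$, the minimum singular value at time $t$ has exact order $h^{m/2-1}t^{m/2}$, whereas the best stack attains $t^{m-1}$. For odd $m\ge3$, the order is $(ht)^{(m-1)/2}$ on short intervals under a generic condition. For larger stacks a weaker result is proved: for $m\ge3$, any fixed size and every small $h$, the ratio to the best stack is $O(h^{1/4})$ at some time. Offering the rule only the samples at $h,2h,4h,\dots$ restores the optimal order.

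## I. Introduction

Concurrent learning (CL) replaces persistence of excitation by a rank condition on recorded data [2], [3]. The minimum singular value of the history stack determines the guaranteed learning rate and the sensitivity to errors in the data. Chowdhary and Johnson [2] therefore proposed to maximize it by exchanging one point at a time. Their idea is also used with derivative estimators [4] and in recent safe adaptive control [5].

Ran and Xie [1] combine this rule with a high-gain extended state observer, obtaining the concurrent learning adaptive extended observer (CL-AEO). Their recording algorithm specifies no sampling period. Unlike [2], it does not require a new point to differ appreciably from the last stored one. Their analysis infers full rank from finite excitation and then chooses the observer parameter $\varepsilon$ small relative to the squared minimum singular value. A small $\varepsilon$, however, calls for a small integration step. It is natural to ask whether the stack keeps its quality when it is updated at that rate.

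Available results do not answer this question. Generic identifiability from a single experiment [6] concerns rank and does not control conditioning. The closest work is in experimental design, where the offline rule is Fedorov's exchange method. Madan *et al.* [7] and Lau and Zhou [8] give guarantees for it under the determinant and trace criteria. For the minimum eigenvalue, [8, Sec. 3.3.2] constructs particular configurations at which it is stuck far from the optimum. Pronzato and Wang [9] observe that an unfavorable ordering of the data harms a different online selection rule, and they randomize the order in a buffer.

The failure found here needs no constructed local optimum. It occurs on an open set of smooth signals, from the algorithm's own initialization, and even when every update strictly improves the objective. For nonoscillatory regressors, there are three contributions.

1. For a stack of any fixed size and $m\ge3$ parameters, the rule stops retaining intermediate samples while the minimum singular value lies between a multiple of $\sqrt h$ and a fixed constant. Consequently, no stack size gives a guarantee uniform in $h$ (Theorem 1).
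2. For a stack with $m$ slots, the ratio to the best stack has exact order $(h/t)^{\lceil m/2\rceil-1}$. This is proved on the whole interval for even $m\ge4$, and on short intervals under a generic condition for odd $m\ge3$ (Theorem 2).
3. The quantitative bounds hold for the CL-AEO uniformly in small $\varepsilon$, if the input gain is constant and recording begins after the observer transient (Corollary 1). A geometric sampling schedule removes the loss (Theorem 3).

Section II formulates the problem. Sections III and IV treat arbitrary and minimal stacks. Section V gives the consequences for the observer, an example and the remedy, and Section VI concludes.

## II. Problem Formulation

### A. Notations and Definitions

Let $m\ge3$ and $\phi\in C^{m+1}([0,T];\mathbb R^m)$, with Wronskian $\mathrm{Wr}=\det[\phi,\dot\phi,\dots,\phi^{(m-1)}]$. For a list $S=(s_1,\dots,s_k)$ of instants, put
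$$\sigma(S)=\lambda_{\min}\Big(\sum_{s\in S}\phi(s)\phi^{\rm T}(s)\Big)^{1/2},\quad V(S)=\prod_{i<j}(s_j-s_i),\quad \omega_S(t)=\prod_{s\in S}(t-s).$$
Repetitions are allowed, and sublists are counted by position. The letters $I$ and $J$ denote lists of length $m-1$ and $m$, respectively. Define $\Delta(J)\in\mathbb R$ and $\nu(I)\in\mathbb R^m$ by
$$\Delta(J)=\frac{\det[\phi(s_1),\dots,\phi(s_m)]}{V(J)},\qquad \nu^{\rm T}(I)z=\frac{\det[\phi(s_1),\dots,\phi(s_{m-1}),z]}{V(I)}.$$
Replacing the columns by divided differences shows that both extend to symmetric $C^2$ functions on the closed cubes. Moreover,
$$\nu^{\rm T}(I)\phi(s)=\omega_I(s)\Delta(I,s),\qquad \Delta(s,\dots,s)=\mathrm{Wr}(s)\Big/\prod_{k<m}k!. \tag{1}$$

*Definition 1:* The signal $\phi$ is *nonoscillatory* on $[0,T]$ if $\Delta(J)\ne0$ and $\nu^{\rm T}(I)\nu(I')>0$ for all lists $J,I,I'$ in $[0,T]$.

The first condition says that the components of $\phi$ form an extended Chebyshev system [10]. In particular, $\phi$ is exciting over every subinterval. Changing the sign of one component if necessary, we take $\Delta>0$.

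Constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $m$, the stack size $p$, $T$, an upper bound for $\|\phi\|_{C^{m+1}}$, and positive lower bounds for the two quantities in Definition 1. In arguments by sequences, $\phi$ may vary subject to these bounds.

### B. Problem Statement

The plant in [1] is $y^{(n)}=W^{\rm T}\Phi(x)+g(x)u$, with $x=[y,\dots,y^{(n-1)}]^{\rm T}$ and unknown $W\in\mathbb R^m$. A high-gain observer supplies saturated estimates $\bar x$ of $x$ and $\bar x_{n+1}$ of $x_{n+1}=W^{\rm T}\Phi(x)$. The parameter estimate obeys
$$\dot{\widehat W}=\Gamma_3\Phi(\bar x)\big(\bar x_{n+1}-\widehat W^{\rm T}\Phi(\bar x)\big)+\Gamma_3Z\big(\Lambda^{\rm T}-Z^{\rm T}\widehat W\big). \tag{2}$$
Here $\Gamma_3>0$, the columns of $Z$ are $p\ge m$ recorded values of $\phi(t)=\Phi(\bar x(t))$, and $\Lambda$ holds the corresponding values of $\bar x_{n+1}$. We identify the stack with its set $S(t)$ of recording instants.

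**Algorithm 1** (the rule of [1], run with period $h$). Start with $S((p-1)h)=\{0,h,\dots,(p-1)h\}$. At each later sampling instant $t$, form $S^+(t)=S(t-h)\cup\{t\}$. Discard one element so that the remaining set $S(t)$ has the largest $\sigma$. The new instant is accepted only if this gives a strict increase. Other ties are broken arbitrarily.

Let $\sigma_h(t)=\sigma(S(t))$, held constant between samples. This function is nondecreasing. Let $\sigma^*(t)$ be the largest value of $\sigma$ over $p$ instants in $[0,t]$.

*Problem 1 (Fast-Sampling Limit):* Compare $\sigma_h$ with $\sigma^*$ as $h\to0$.

The following is assumed throughout.

*Assumption A1:* The signal $\phi$ is nonoscillatory on $[0,T]$.

*Remark 1 (Scope of the Assumption):* If $\mathrm{Wr}(0)\neq0$, then A1 holds for small $T$ by continuity. It also holds for every $T$ if the components of $\phi$ are distinct real powers of a smooth $y$ with $y>0$ and $\dot y\ne0$. Indeed, a nontrivial combination of $k$ such powers has at most $k-1$ zeros, counted with multiplicity. Taking $k=m$ gives $\Delta\ne0$. Taking $k=m-1$ shows that no component of $\nu$ vanishes, so each has a constant sign.

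## III. Data Recording With a Stack of Arbitrary Size

### A. Sensitivity of the Minimum Singular Value

Let $\mathcal K$ be the convex cone generated by the vectors $\nu(I)$. By A1, there is $\delta>0$ such that $z^{\rm T}z'\ge\delta\|z\|\|z'\|$ on $\mathcal K$.

Suppose that $M=\sum_jz_jz_j^{\rm T}\ne0$ with $z_j\in\mathcal K$. The Gram matrix of the nonzero $z_j$ has positive entries. By Perron's theorem, the largest eigenvalue of $M$ is simple and has a unit eigenvector $v\in\mathcal K$. Hence
$$v^{\rm T}\nu(I)\asymp1\quad\text{for all } I. \tag{3}$$
For a bounded number of terms, $v$ depends uniformly continuously on $M/\operatorname{tr}M$. This is because the normalized tuples satisfying $z_i^{\rm T}z_j\ge\delta\|z_i\|\|z_j\|$ form a compact set on which the eigenvalue is simple.

For a list $S$, let $\Sigma_k$ be the sum of $V^2$ over its sublists of length $k$. Formula (5) below is a variant of Heine's formula for orthogonal polynomials [11].

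*Lemma 1:* Let $S$ have at most $p$ entries, at least $m$ of them distinct. Then
$$\sigma(S)\asymp\Big(\frac{\Sigma_m}{\Sigma_{m-1}}\Big)^{1/2}\asymp\max_{J\subset S}\ \min_{s\in J}|\omega_{J\setminus s}(s)|. \tag{4}$$
The eigenvalue $\sigma^2(S)$ is simple, and it has a unit eigenvector $v$ for which
$$r(s):=v^{\rm T}\phi(s)=\sum_{I\subset S}\alpha_I\,\omega_I(s)\Delta(I,s),\qquad \alpha_I\asymp \frac{V^2(I)}{\Sigma_{m-1}}. \tag{5}$$
In particular, $\sigma^*(t)\asymp t^{m-1}$.

*Proof:* Let $\Psi=\sum_{s\in S}\phi(s)\phi^{\rm T}(s)$. The Cauchy–Binet formula gives
$$\det\Psi=\sum_JV^2(J)\Delta^2(J),\qquad \operatorname{adj}\Psi=\sum_IV^2(I)\nu(I)\nu^{\rm T}(I).$$
Since $\sigma^2=\det\Psi/\lambda_{\max}(\operatorname{adj}\Psi)$, the first relation in (4) follows. Simplicity and (5) follow from (1), (3) and the eigenvector equation for $\operatorname{adj}\Psi$.

For $S=J$, one has $\Sigma_{m-1}/\Sigma_m=\sum_s\omega_{J\setminus s}(s)^{-2}$. Together with $\sigma(S)\ge\sigma(J)$, this gives the lower bound in the second relation. The upper bound follows from $V^2(J)\le\Sigma_{m-1}\,\omega_{J\setminus s}(s)^2$, valid for every $s\in J$. ∎

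*Lemma 2:* There are $\sigma_0,\kappa>0$ with the following property. Let $S$ have $p$ entries, largest entry $t$, and $0<\sigma(S)\le2\sigma_0$. If $s\in S$ and
$$t-s\le\kappa\,\sigma^2(S)/t^{2m-3},$$
then the derivative of $\sigma^2(S)$ with respect to the entry $s$ is positive.

*Proof:* The derivative is $2r(s)\dot r(s)$. Write $\sigma=\sigma(S)$, and let $\langle\cdot\rangle$ denote the average over $I\subset S$ with weights $V^2(I)/\Sigma_{m-1}$. All $\omega_I(t)$ and $\dot\omega_I(t)$ are nonnegative, and $\dot\omega_I(t)\ge\omega_I(t)/t$. Removing the largest entry of each $J$ gives $\Sigma_m/\Sigma_{m-1}\le p\langle\omega_I(t)^2\rangle$. Since $\omega_I(t)\le t^{m-1}$,
$$r(t)\asymp\langle\omega_I(t)\rangle\gtrsim\sigma^2/t^{m-1}. \tag{6}$$

We next show that, for small $\sigma$,
$$\langle\omega_I(t)\rangle\lesssim\sigma^{1/(2m-2)}\langle\dot\omega_I(t)\rangle. \tag{7}$$
Take $I$ with $V(I)\omega_I(t)\ne0$. If $\omega_I(t)\le\sqrt\sigma$, one of its factors is at most $\sigma^{1/(2m-2)}$, so $\omega_I(t)\le\sigma^{1/(2m-2)}\dot\omega_I(t)$.

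Otherwise, put $J=I\cup\{t\}$. By (4), some $s'\in J$ satisfies $|\omega_{I'}(s')|\lesssim\sigma$, where $I'=J\setminus s'$. For small $\sigma$, necessarily $s'\ne t$. The identities
$$|V(I)|\,\omega_I(t)=|V(I')\,\omega_{I'}(s')|,\qquad \omega_I(t)=(t-s')\dot\omega_{I'}(t)$$
give $V^2(I)\omega_I(t)\lesssim\sigma V^2(I')\dot\omega_{I'}(t)$. Summing over $I$ proves (7).

Now differentiate (5). By (7), the terms containing the derivative of $\Delta$ can be absorbed if $\sigma_0$ is small. Therefore
$$\dot r(t)\gtrsim\langle\dot\omega_I(t)\rangle\gtrsim\sigma^2/t^m. \tag{8}$$
Formula (5) also gives $|\dot r|\lesssim t^{m-2}$ and $|\ddot r|\lesssim t^{m-3}$ on $[0,t]$. For small $\kappa$, (6) and (8) thus imply $r(s)>0$ and $\dot r(s)>0$. ∎

If $\sigma_h(t-h)\le\sigma_0$, Lemma 2 shows that moving the newest stored instant to $t$ strictly increases $\sigma$. Indeed, $\sigma$ increases initially and cannot return to its starting level. Hence
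$$\sigma_h(t-h)\le\sigma_0\quad\Longrightarrow\quad t\in S(t). \tag{9}$$

### B. Degeneration Analysis

The *tail* of $S(t)$ or $S^+(t)$ is its longest subset of the form $\{t,t-h,\dots,t-kh\}$.

*Theorem 1:* Suppose that A1 holds and $p\ge m\ge3$. There are $C_0,h_0>0$ such that 1) and 2) hold for $h\le h_0$.

1. Let $(p-1)h\le t_0\le t\le T$ be sampling instants such that
$$\sigma_h^2(\tau)\ge C_0h\,\tau^{2m-3}\quad\text{at all sampling instants }\tau\in[t_0,t]. \tag{10}$$
Then $\sigma_h(t)\lesssim t_0^{m-2}t$. If also $\sigma_h(t)\le\sigma_0$, then
$$S(t)\subset S(t_0)\cup(t-ph,t]. \tag{11}$$
2. At some sampling instant $\tau\in[h^{1/(2m-4)},T]$,
$$\sigma_h(\tau)/\sigma^*(\tau)\lesssim\sqrt{h/\tau}\le h^{1/4}.$$

Moreover, for each such $\phi$ there is $T_0>0$ such that $\liminf_{h\to0}\sigma_h(t)=0$ for every $t\in(0,T_0]$.

*Proof:* Take $C_0\ge p/\kappa$, and first suppose that $\sigma_h(t)\le\sigma_0$. By (9), every sample up to $t$ is accepted. Consider an update at $\tau\in(t_0,t]$, and let $b$ be the oldest point of the tail of $S^+(\tau)$.

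Suppose that a tail point $s>b$ is discarded. Starting from $S^+(\tau)\setminus s$, move $b$ continuously to $s$. The moving point stays within $ph$ of the largest entry $\tau$. By (10) and Lemma 2, $\sigma$ has positive derivative along this path whenever it lies in $[\sigma_h(\tau),2\sigma_0]$. Thus $\sigma(S^+(\tau)\setminus b)>\sigma(S^+(\tau)\setminus s)$, contrary to the rule.

The discarded point is therefore $b$ or lies outside the tail. The part of the stack outside the tail never gains a member, which proves (11).

Any $J\subset S(t_0)\cup[t-ph,t]$ has either $m-1$ points in $[0,t_0]$ or two points in $[t-ph,t]$. So (4) yields
$$\sigma_h(t)\le C_1\big(t_0^{m-2}t+ht^{m-2}\big).$$
By (10), $ht^{m-2}\le\sigma_h(t)/\sqrt{C_0}$. Taking $C_0\ge4C_1^2$ absorbs this term.

Now suppose that $\sigma_h(t)>\sigma_0$. Let $t'$ be the first sampling instant in $[t_0,t]$ with $\sigma_h(t')>\sigma_0$. Then $S(t')\subset S(t_0)\cup[t'-ph,t']$, and the same estimate gives $\sigma_0\lesssim t_0^{m-2}t$. Since $\sigma_h$ is bounded, 1) follows.

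For 2), let $t_0$ and $t$ be the first and last sampling instants in $[h^{1/(2m-4)},T]$. If (10) fails at some $\tau$, that instant is as required. Otherwise, 1) gives $\sigma_h(t)\lesssim\sqrt h$, and we take $\tau=t$.

Finally, if $\liminf_h\sigma_h^2(t_0)/h<\infty$ for some $t_0>0$, take $T_0=t_0$. Otherwise, 1) and monotonicity give $\limsup_h\sigma_h(T)\lesssim t_0^{m-2}$ for every $t_0>0$, and we take $T_0=T$. ∎

*Remark 2 (Preloaded Stacks):* The proof of 1) also applies when the algorithm starts at $t_0$ from any $p$ instants of $[0,t_0]$ that include $t_0$. A fixed full-rank stack satisfies (10) for all small $h$. If $t_0$ is small, the entire later trajectory then contributes only one new point in the limit, namely its endpoint, whatever the fixed size $p$.

## IV. Data Recording With a Minimal Stack

### A. The Exchange Rule

Let $p=m$ and $S^+(t)=\{s_0<\dots<s_m=t\}$. Write $S_i=S^+\setminus s_i$ and $\Delta_i=\Delta(S_i)$. Define
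$$a_j=\frac{t-s_j}{h},\quad w_j=\prod_{l\ne j}|s_j-s_l|^{-1},\quad \pi_j=\frac{(w_j\Delta_j)^2}{\sum_l(w_l\Delta_l)^2},\quad D=\sum_j\pi_ja_j.$$
Thus $a_j$ is the *age* of $s_j$ and $D$ is a mean age. Up to sign, the $w_j$ are the barycentric weights of polynomial interpolation.

By (1), an $m$-point set $S$ has dual basis $\nu(S\setminus s)/(\omega_{S\setminus s}(s)\Delta(S))$, $s\in S$. Hence, with $\beta_s=\omega_{S\setminus s}(s)^{-2}$,
$$\sigma(S)^{-2}=\Delta(S)^{-2}\lambda_{\max}\Big(\sum_{s\in S}\beta_s\,\nu(S\setminus s)\nu^{\rm T}(S\setminus s)\Big). \tag{12}$$
Put $d_{ii}=0$ and $d_{ij}=(s_j-s_i)\,\nu(S^+\setminus\{s_i,s_j\})/(\Delta_i\Delta_j)$. Then (12) becomes
$$\sigma(S_i)^{-2}=F_i\sum_l(w_l\Delta_l)^2,\qquad F_i=\max_{\|v\|=1}\sum_j\pi_j(v^{\rm T}d_{ij})^2. \tag{13}$$
Algorithm 1 discards an index that minimizes $F_i$. Let $v_k\in\mathcal K$ attain $F_k$, and set
$$\xi^k_j=v_k^{\rm T}d_{jm}/h,\qquad \bar\xi^k=\sum_j\pi_j\xi^k_j.$$

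*Lemma 3:* For $i<j$, one has $\xi_i^k-\xi_j^k\asymp a_i-a_j$. In particular, $\xi^k_j\asymp a_j$ and $\bar\xi^k\asymp D$. If $s_i$ is discarded, then
$$\bar\xi^k\ge\tfrac12(\xi^k_i+\xi^k_k)\ \text{ for }k>i,\qquad \bar\xi^k\le\tfrac12(\xi^k_i+\xi^k_k)\ \text{ for }k<i. \tag{14}$$
Consequently,
$$a_i\lesssim D,\qquad a_k\gtrsim D\ \text{ for all }k<i. \tag{15}$$

*Proof:* Put $\theta_j=(-1)^{m-j}/(w_j\Delta_j)$. By (1), for $i\ne j$, the product $d_{ij}^{\rm T}\phi(s_l)$ equals $\theta_j$ if $l=j$, equals $-\theta_i$ if $l=i$, and vanishes otherwise. The $\phi(s_l)$ span $\mathbb R^m$, so $d_{ij}=d_{im}-d_{jm}$. The first assertion now follows from (3).

Testing $F_i$ with $v_k$ gives
$$F_i/h^2\ge\sum_j\pi_j(\xi_j^k-\bar\xi^k)^2+(\xi_i^k-\bar\xi^k)^2,$$
with equality for $i=k$. Thus $F_i\le F_k$ implies $|\xi_i^k-\bar\xi^k|\le|\xi_k^k-\bar\xi^k|$, which is (14). Taking $k=m$, and then $k<i$, gives (15). ∎

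### B. Degeneration Analysis

*Theorem 2:* Suppose that A1 holds and $p=m$. Let $q=\lfloor m/2\rfloor$, and let $t\ge(m-1)h$ be a sampling instant.

1. If $m\ge4$, there are $K,h_0>0$ such that, for $h\le h_0$ and $t\le T$, the stack has at least $q$ points in $[0,Kh]$ and
$$h^{m-q-1}t^{q}\lesssim\sigma_h(t)\lesssim h^{q-1}t^{m-q}. \tag{16}$$
In particular, $\sigma_h(t)\asymp h^{m/2-1}t^{m/2}$ for even $m$.
2. If $m\ge3$ is odd and $\mathrm{Wr}'(0)\ne0$, there are $K,T_0>0$ such that, for $t\le T_0$, the stack has at least $q+1$ points in $[0,Kh]$ and
$$\sigma_h(t)\asymp(ht)^{q}. \tag{17}$$
Here the constants also depend on a lower bound for $|\mathrm{Wr}'(0)|$.

*Proof:* We consider the updates up to and including the first one, if any, at which $\sigma_h>\sigma_0$. By (9), all these samples are accepted. Thus $a_m=0$, $a_{m-1}=1$, and the discarded index $i$ has $a_i\ge1$. Step 4 removes this restriction on the time range. Put $N=t/h$.

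*Step 1: the newest point has weight bounded below.* If $a_j\le m$, then $|a_l-a_j|\asymp a_l+1$ for $l\ne j$, because the ages are distinct integers. Hence $\pi_j\asymp\pi_m$ for all tail points.

At the next update, the weight $w_j$ of a surviving point is multiplied by $|a_j-a_i|/(a_j+1)\le a_i$. Its new normalized weight therefore satisfies
$$\pi_j'\asymp\frac{\pi_j}{\Omega}\,\frac{(a_j-a_i)^2}{(a_j+1)^2},\qquad \Omega=\sum_l\pi_l\frac{(a_l-a_i)^2}{(a_l+1)^2}\in[\pi_ma_i^2,\,a_i^2]. \tag{18}$$
The incoming point has weight comparable with that of its neighbor $t$, which is $\gtrsim\pi_m$ by (18). So the weight of the newest point falls by at most a constant factor per update.

Suppose that $\pi_m<\eta$, where $\eta$ is a small constant. Then the tail is not all of $S^+$. Let $s_k$ be the newest point outside it, so that $\bar\xi^k\ge(1-O(\eta))\xi_k^k$. Every tail point $s_j$ has $a_k-a_j\ge a_k/(m+1)$, and hence $\xi_k^k-\xi_j^k\gtrsim\xi_k^k$. For small $\eta$, (14) forbids discarding a tail point, so the next tail is longer.

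This can happen at fewer than $m$ consecutive updates. At the first update, the tail is all of $S^+$. It follows that $\pi_m\gtrsim1$ at all times.

Now $\Omega\asymp a_i^2$ and $D\ge\pi_{m-1}\gtrsim1$. By (18), the next mean age $D'=\sum_{j\ne i}\pi'_j(a_j+1)$ satisfies
$$D'\lesssim1+D/a_i^2\lesssim D. \tag{19}$$

*Step 2: all points newer than the discarded one have bounded age.* Call an update a *shift* if it discards the oldest tail point. We claim that there is $K_*$ such that $D(t)\ge K_*$ has two consequences:

- the update at $t-h$ is a shift;
- the update at $t$ is a shift or discards the newest point outside the tail.

Since (15) bounds $a_i$ when $D<K_*$, the claim suffices.

Let $L=(m+1)^2$, and let $o(1)$ refer to $K_*\to\infty$. Since $K_*\le D\le N\le T/h$, the $L$ updates preceding $t$ exist and $h=o(1)$. By (19), $D\gtrsim K_*$ at all of them.

At most $m$ of these updates discard a point of age greater than $L$, since such points belong to $S(t-(L+1)h)$. Hence there are $m+1$ consecutive updates that discard points of age at most $L$.

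At the first of these, (15) shows that all points older than the discarded one have age $\gtrsim K_*$. Call them *far* and call the others *near*, including later arrivals. By (15), each of the $m+1$ updates discards the oldest near point. At the last one, the near points therefore form the tail. That update is a shift, and all points outside the tail are far.

Consider any such shift before time $t$. Far points exist because $D$ is large; let $s_k$ be the newest. By (14),
$$\bar\xi^k\le\tfrac12(\xi^k_k+\xi^k_{k+1})=(\tfrac12+o(1))\,\xi^k_k.$$
The next set $S^+$ has the same far points, and its tail is translated by $h$. All pairwise distances change by factors $1+o(1)$. So the $\pi_j$ and $d_{jl}$ undergo relative changes $o(1)$. By the continuity noted after (3), $v_k$ changes by $o(1)$. By (3), each $\xi_j^k$ with $j<m$ then changes by a factor $1+o(1)$.

Thus $\bar\xi^k<\xi_k^k$ at the next update, and (14) forbids discarding a point older than $s_k$. By (15), no tail point other than the oldest can be discarded either. That update is therefore a shift or discards $s_k$.

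In the latter case $D\lesssim a_k$, so (19) gives $D'\lesssim1$. This is impossible before time $t$, because the mean age is $\gtrsim K_*$ throughout. The shifts therefore continue through $t-h$, and the claim follows.

*Step 3: the oldest $q$ points freeze.* We show by induction on $i<q$ that index $i$ is discarded only for bounded $N$. Suppose that it is discarded along a sequence of updates, possibly from different runs, with $N\to\infty$. Then $h\to0$.

By induction, $s_0,\dots,s_{i-1}=O(h)$. By Step 2, the ages $a_{i+1},\dots,a_m$ are bounded. Put $b=s_i/h=N-a_i$. Counting distances gives
$$h^mw_m\asymp N^{-i}a_i^{-1},\qquad h^mw_i\asymp b^{-i}a_i^{i-m},\qquad h^mw_j\asymp b^{-1}N^{i-m}\quad(j<i),$$
where factors with exponent $i=0$ are omitted. Therefore
$$\frac{w_i}{w_m}\asymp\Big(\frac1b+\frac1{a_i}\Big)^i a_i^{2i+1-m},\qquad \frac{w_j}{w_m}\asymp\frac{a_i}{b}N^{2i-m}\quad(j<i). \tag{20}$$
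Since $m-2i\ge2$, we obtain $\pi_ia_i\lesssim1$ and $\pi_ja_j\to0$ for $j<i$. So $D$ is bounded, and by (15) so is $a_i$.

Pass to a subsequence on which $a_i,\dots,a_m$ are constant. These points are within $O(h)$ of each other. For $j\ge i$, it follows that
$$\pi_j\to\pi_j^*\propto\prod_{l\ge i,\ l\ne j}(a_j-a_l)^{-2},\qquad \xi_j^{i+1}=(1+o(1))\,\chi a_j,$$
where $\chi\asymp1$ is independent of $j$. The points with $j<i$ contribute $o(1)$ to $\bar\xi^{i+1}$. Hence (14), with $k=i+1$, yields
$$\sum_{j\ge i}\pi_j^*a_j\ge\tfrac12(a_i+a_{i+1}). \tag{21}$$
But $\pi_i^*\le\pi_{i+1}^*$, because $s_i$ is farther than $s_{i+1}$ from every newer point. There is also at least one such newer point, with positive weight and smaller age. The left side of (21) is thus strictly less than the right side, a contradiction.

After a bounded number of updates, the $q$ oldest points never change. They lie in $[0,Kh]$ for a constant $K$.

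*Step 4: the bounds (16).* Applying (4) at the oldest point gives the upper bound.

For bounded $N$, the lower bound follows from $\sigma_h\gtrsim h^{m-1}$. Let $N\ge4K$, and suppose first that $S^+$ has at least $q$ points in $[t/2,t]$. Some subinterval of $[t/4,t/2]$ of length $\gtrsim t$ is free of points and has at least $q$ points on each side. Since $m+1>2q$, one point can be discarded while leaving at least $q$ on each side. For this candidate, every product in (4) is $\gtrsim t^qh^{m-q-1}$. The algorithm does at least as well.

Otherwise, at least $q+1$ points precede $t/2$, so $w_m^{-1}\gtrsim t^{q+1}h^{m-q-1}$. Step 1 and (13) give $\sigma_h^{-2}\lesssim t^2w_m^2$, and the lower bound follows again.

For $m\ge4$, the upper bound is $O(h)$. So $\sigma_h$ never exceeds $\sigma_0$ when $h$ is small, and 1) is proved. In 2), we ensure $\sigma_h\le\sigma_0$ by taking $T_0$ small.

*Step 5: odd $m$.* Let $m=2q+1$. It suffices to exclude a sequence with $N\to\infty$ and $t\to0$ along which index $q$ is discarded. Then $q+1$ points freeze on some interval $[0,T_0]$, and (4) gives the upper bound in (17). The lower bound was proved in Step 4.

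Along such a sequence, (20) holds with $i=q$ and gives
$$\pi_ja_j\lesssim a_q/b^2\quad(j<q),\qquad D\lesssim1+a_q/b^2.$$
If $a_q$ is bounded on a subsequence, then $b\to\infty$, and we again reach the contradiction in (21). Hence $a_q\to\infty$, and (15) forces $D\to\infty$ and $b$ to be bounded. We may assume that $s_0/h,\dots,s_q/h$ are constant.

By Step 2, the $q+1$ newer points form the tail, and the preceding update was a shift. The ratio $R=\sigma(S_q)/\sigma(S_{q+1})$ therefore satisfies
$$R(t-h)\le1\le R(t). \tag{22}$$

Each of $S_q$ and $S_{q+1}$ consists of two clusters, of sizes $q$ and $q+1$, within $O(h)$ of the endpoints of $[0,t]$. Apply (12) to either set $S$. The vectors $\nu$ make angles $O(t)$ with each other, so the largest eigenvalue equals the trace times $1+O(t^2)$.

Let $\nu^*=\nu(0,\dots,0,t,\dots,t)$, with $q$ copies of each endpoint. For $s$ in the larger cluster, $\nu(S\setminus s)=\nu^*+O(h)$. For $s$ in the smaller cluster, the error is $O(t)$, but $\beta_s$ is smaller by a factor $O(N^{-2})$. Thus
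$$\sigma(S)^{-2}=\big(1+O(t^2+h)\big)\frac{\|\nu^*\|^2}{\Delta(S)^2}\sum_{s\in S}\beta_s. \tag{23}$$

Furthermore, $\sum_s\beta_s=(1+o(1))(ht)^{-2q}H$, where $H=\sum_j\prod_{l\ne j}(a_j-a_l)^{-2}$ and both indices range over the larger cluster. Since $|a_j-a_l|\ge|j-l|$, the value $H$ is maximal exactly for consecutive samples. The larger cluster of $S_q$ is the tail. If $s_0,\dots,s_q$ were not consecutive, $R(t)$ would converge to a number below one, contrary to (22).

Hence $S_q$ and $S_{q+1}$ are mirror images, and their sums $\sum_s\beta_s$ are exactly equal. By (1) and symmetry, every partial derivative of $\log\Delta$ at the origin equals $\gamma=\mathrm{Wr}'(0)/(m\,\mathrm{Wr}(0))\ne0$. So (23) gives
$$R(t)=\frac{\Delta_q}{\Delta_{q+1}}\big(1+O(t^2+h)\big)=1+\gamma t+o(t).$$
The same expansion holds for $R(t-h)$. For either sign of $\gamma$, this contradicts (22). ∎

*Remark 3 (Rank in the Limit):* The stack has full rank for every $h>0$, so an online rank test reports success. For $p=m\ge4$, however, every accumulation point of $Z$ as $h\to0$ has $q$ columns equal to $\phi(0)$. Its rank is at most $\lceil m/2\rceil+1<m$. Thus finite excitation does not yield full rank if the continuous-time algorithm is understood as this limit. The simulations in [1] have $m=2$, outside the range of Theorems 1 and 2.

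## V. Consequences for Adaptive Observation

### A. The CL-AEO

*Corollary 1:* Let $g$ be constant, let $\Phi$ be smooth, and fix a smooth plant trajectory strictly inside the saturation bounds. Start the observer of [1] from a fixed state at a fixed negative time, and start recording at time zero. Suppose that $\Phi(x(t))$ satisfies the hypotheses of Theorem 1 or 2. Then parts 1) and 2) of that theorem hold for $\Phi(\bar x(t))$ for all sufficiently small $\varepsilon$, with constants independent of $\varepsilon$.

*Proof:* The scaled errors $\zeta_i=(x_i-\widehat x_i)/\varepsilon^{n+1-i}$ of the unsaturated estimates satisfy [1]
$$\dot\zeta=\varepsilon^{-1}E\zeta+[0,\dots,0,1]^{\rm T}\dot x_{n+1},$$
where $E$ is a fixed Hurwitz matrix. Each derivative $\zeta^{(k)}$ satisfies an equation of the same form, with bounded forcing and an initial value of polynomial size in $1/\varepsilon$. Hence $\zeta^{(k)}=O(\varepsilon)$ on $[0,T]$. The saturations are then inactive, and $\Phi(\bar x)\to\Phi(x)$ in $C^{m+1}$. All bounds on which the constants depend therefore hold uniformly. ∎

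*Remark 4 (Learning Rate and Error Gain):* Freeze the stack at $T$, and put $\widetilde W=W-\widehat W$ and $e=\Lambda^{\rm T}-Z^{\rm T}W$. When the current regressor vanishes, (2) becomes
$$\dot{\widetilde W}=-\Gamma_3ZZ^{\rm T}\widetilde W-\Gamma_3Ze.$$
For even $p=m\ge4$ and fixed $\Gamma_3$, the slowest rate has order $h^{m-2}$. The worst-case gain from $e$ to the limiting error is $1/\sigma_h(T)\asymp h^{1-m/2}$, whatever $\Gamma_3$ is.

The smallness condition in the proof of [1, Theorem 1] then requires $\varepsilon\lesssim h^{m-2}$. For small $\varepsilon$, this is incompatible with updating the stack at a step $h\le\varepsilon$. This shows that the sufficient condition fails, not that the noise-free estimate diverges.

### B. Example

Consider $\dot y=W^{\rm T}[y,y^2,y^3,y^4]^{\rm T}+u$ along the regulation transient $y=e^{-t}$. Use the exact regressor and $p=4$. By Remark 1 and Theorem 2, $\sigma_h(T)\asymp h$ for every fixed $T>0$.

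The first updates can be computed by hand. For a fixed number of samples, the limit of (13) as $h\to0$ discards the point nearest to the mean with weights $w_j^2$. In units of $h$, the successive means are $2$, $770/238$, $308/70$ and $7658/1390$, giving
$$\{0,1,2,3\}\to\{0,1,3,4\}\to\{0,1,4,5\}\to\{0,1,5,6\}\to\{0,1,5,7\}.$$

Waiting longer does not repair the stack. Samples taken after $T$ have norm at most $2e^{-T}$. Testing any later stack with the weakest direction at $T$ gives $\sup_t\sigma_h(t)\le\sigma_h(T)+4e^{-T}$. Letting $h\to0$ and then $T\to\infty$ yields
$$\lim_{h\to0}\ \sup_{t\ge3h}\sigma_h(t)=0.$$
By contrast, any four fixed distinct instants give a nonsingular stack.

### C. A Geometric Sampling Schedule

*Theorem 3:* Suppose that A1 holds and $p\ge m$. Offer the recording rule only the instants $t_k=2^kh$, $k\ge0$, filling the stack with the first $p$ of them. Then $\sigma_h(t)\asymp\sigma^*(t)$ for $2^{p-1}h\le t\le T$, uniformly in $h$.

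*Proof:* The distance between two offered instants is comparable with the larger one. By (4), $\sigma(S)$ is therefore comparable with the product of the $m-1$ largest elements of $S$.

Put $\rho_k=\sigma_h(t_k)/t_k^{m-1}$, so that $\rho_{p-1}\asymp1$. At time $t_k$, the smallest of those $m-1$ elements is $\lesssim\rho_k^{1/(m-1)}t_k$. Replacing it by $t_{k+1}$ is an admissible exchange. Hence
$$\rho_{k+1}\ge c\,\rho_k^{1-1/(m-1)}$$
for a constant $c>0$. By induction, $\rho_k\ge\min\{\rho_{p-1},c^{m-1}\}$. Between offered instants, $t^{m-1}$ grows by at most a factor $2^{m-1}$. ∎

## VI. Conclusion

On smooth nonoscillatory regressors, the singular value maximizing rule can build a far worse stack from all samples than from logarithmically many of them. For minimal stacks, the exact order of the loss was found for even $m\ge4$, and for odd $m\ge3$ on generic short intervals. For any fixed stack size and $m\ge3$, no guarantee holds uniformly in time and in the sampling period. A geometric schedule restores the optimal order on the same class of signals.

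For $p>m$, it remains open whether $\sigma_h(T)\to0$ at a fixed $T$ along all sampling periods. The analysis also does not cover noisy or oscillatory regressors, or variants of the rule with a distance test or a minimum required improvement.
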